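\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}

\title[Super-resolution error estimates from a product formula]
{$L^\infty$ error estimates for super-resolution from a product formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of W.~Li's $L^\infty$ error estimate
for the recovery of a separated discrete measure from noisy low-frequency
data. The original proof depends on the dual polynomials of Cand\`es and
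Fernandez-Granda. We replace them by an explicit product, obtained by
splitting the double zeros of the Fej\'er kernel, and deduce the estimate
from one inequality for this product. The argument keeps the separation
$2/M$, gives explicit constants, and works for every cutoff frequency
$M\geq 2$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview and Contributions}

The aim of super-resolution is to locate point sources more finely than the
bandwidth of the measurements would seem to allow. Cand\`es and
Fernandez-Granda \cite{CFG14} showed that total variation minimization does
this exactly when the sources are well separated and the data are exact. For
noisy data, Li \cite[Theorem 1.1]{Li17} bounded the smoothed reconstruction
error in the uniform norm.

Li's argument takes its hardest steps from \cite{CFG14,CFG13}. It needs a
trigonometric polynomial of norm one with prescribed phases at the sources,
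and a second polynomial with prescribed values and slopes. Both come from a
block linear system, whose analysis requires numerical bounds for a kernel
and its first three derivatives.

We prove the theorem without these results. To each source $s$ we attach a
non-negative band-limited function $p_s$, given by a formula, with
$p_s(s)=1$. In units where the separation is $1$, we show that
\[
\sum_s \Big(1+\frac{(x-s)^2}{40}\Big)\,p_s(x)\leq 1 .
\]
Both polynomials can then be written down at once, and this inequality gives
all the bounds needed for them. No linear system is solved and no derivative
of $p_s$ is estimated. Beyond elementary Fourier analysis, we use only
Euler's product for the sine and the Paley--Wiener theorem.

\subsection{Background}

We work in the setting of \cite{Li17}. Write $M(\T)$ for the complex Radon
measures on $\T=\R/\Z$ and $\|\mu\|=|\mu|(\T)$ for the total variation norm.
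The low-frequency part of $\mu$ is
\[
P_M\mu(x)=\sum_{m\in\Lambda_M}\widehat\mu(m)e^{2\pi imx},
\qquad \Lambda_M=\{-M,\dots,M\}.
\]
The class $M(\T;\Lambda_M)$ consists of the discrete measures whose atoms
are at mutual distance at least $2/M$ in $\T$. A measure $\mu\in M(\T)$ is
an \emph{$(\epsilon,\Lambda_M)$-approximation} of $\mu_0$ if
\begin{equation}\label{approx}
\|\mu\|\leq\|\mu_0\|+2\epsilon
\quad\text{and}\quad
\|P_M(\mu-\mu_0)\|_{L^2}\leq 2\epsilon .
\end{equation}

Li introduced this notion to treat two de-noising methods together. Given
$y=P_M(\mu_0+\eta)$ with $\|P_M\eta\|_{L^2}\leq\epsilon$, one may minimize
$\|\mu\|$ subject to $\|P_M\mu-y\|_{L^2}\leq\epsilon$, or minimize
$\frac12\|P_M\mu-y\|_{L^2}^2+\epsilon\|\mu\|$. In both cases the minimizers
satisfy \eqref{approx}; see \cite[Proposition 2.1]{Li17}. This fact
motivates the theorem and plays no part in its proof.

\subsection{Results}

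We prove the following form of Li's theorem.

\begin{theorem}\label{thm}
Let $M\geq2$ be an integer, let $\mu_0\in M(\T;\Lambda_M)$, and let $\mu$ be
an $(\epsilon,\Lambda_M)$-approximation of $\mu_0$. If $K$ is twice
differentiable and $K''\in L^\infty(\T)$, then
\[
\|K*(\mu-\mu_0)\|_{L^\infty}
\leq 6\epsilon\,\big(\|K\|_{L^\infty}+80M^{-2}\|K''\|_{L^\infty}\big).
\]
\end{theorem}

\begin{remark}
The statement in \cite{Li17} assumes $M\geq128$ and has the bound
\[
C\epsilon\,\big(\|K\|_{L^\infty}+M^{-1}\|K'\|_{L^\infty}
+M^{-2}\|K''\|_{L^\infty}\big)
\]
with an unspecified universal constant $C$. It follows from Theorem
\ref{thm} with $C=480$. Taking $\epsilon=0$ and $K(x)=e^{2\pi imx}$,
$m\in\Z$, we also obtain the exact recovery theorem for complex measures in
\cite[Theorem 1.2]{CFG14}, with $M\geq2$ in place of $M\geq128$.
\end{remark}

\subsection{Related work}

The closest papers are \cite{CFG14,CFG13,Li17}. Our proof relates to them,
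and to older work, as follows.

\begin{enumerate}[(a)]
\item
The outline of Section \ref{sec:main} is not new. Testing against a
polynomial that interpolates phases is the usual duality argument
\cite{DCG12,CFG14,CFG13}. Matching the kernel to first order on the support
of $\mu_0$ is the idea of \cite{Li17}, which builds on \cite{CFG13}.

\item
The difference lies in how the polynomials are produced. In \cite{CFG14} one
combines translates of the squared Fej\'er kernel and its derivative, and
solves for the coefficients. The same method gives polynomials that single
out one source \cite{FG13}. With another kernel and finer numerical
estimates, it reaches the separation $1.26/M$ for $M\geq10^3$ \cite{FG16},
which we do not attempt. We also start from the squared Fej\'er kernel, but
we move its zeros. We have not found Propositions \ref{prop:one} and
\ref{prop:sum} in the literature.

\item
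Building interpolating functions by moving the zeros of the sine is a
classical device in non-harmonic Fourier analysis \cite{Lev40,Ing50}. The use
of squared Lagrange functions as positive weights goes back to Fej\'er
\cite{Fej16}, and bounding the error of a positive operator by its second
moment is familiar from Korovkin's work \cite{Kor60}.
\end{enumerate}

\section{Proofs}

\subsection{Notation}

We work on the real line and periodize at the end. A set $S\subseteq\R$ is
\emph{separated} if its points are at mutual distance at least $1$. For such
a set, let
\[
d_S(x)=\min\big(\dist(x,S),\tfrac16\big).
\]
The \emph{spectrum} of $h\in L^1(\R)$ is the support of
$\widehat h(\xi)=\int h(x)e^{-2\pi i\xi x}\,dx$. The Paley--Wiener theorem
\cite[Theorem 19.3]{Rud87} says that if $h$ is entire, square integrable on
$\R$, and $O(e^{2\pi|z|})$ on $\C$, then $\widehat h$ vanishes outside
$[-1,1]$. The Fej\'er kernel is
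\[
F(x)=\Big(\frac{\sin\pi x}{\pi x}\Big)^2
=\prod_{n\geq1}\Big(1-\frac{x^2}{n^2}\Big)^2 .
\]
For $n\geq1$, put
\[
c_n=\frac{2n^2}{2n+1}=n-\frac12+\frac1{4n+2},
\qquad I_n=[c_n,c_{n+1}),\qquad I_{-n}=-I_n .
\]
The intervals $I_n$, $n\neq0$, partition $\{x\colon|x|\geq\frac23\}$. Each
$I_n$ has $n$ in its interior and has length less than $1$, so it contains
at most one point of any separated set. On $I_n$ we have
$|x|\leq|n|+\frac35\leq\frac85|n|$.

\subsection{Preliminary results}

The first proposition modifies $F$ so that it vanishes on a given separated
set, except at the origin. To create a zero at $t\in I_n$, we split the double
zero of $F$ at $n$ into zeros $t$ and $t'$ with $1/t+1/t'=2/n$. The point of
this choice is that it keeps the value at the origin and does not increase
the modulus anywhere outside $I_n$. All the splittings can therefore be made
at once.

\begin{proposition}\label{prop:one}
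Let $S$ be separated with $0\in S$. There is a continuous function
$\ell=\ell_S\colon\R\to\R$ with spectrum in $[-1,1]$ such that $\ell(0)=1$
and
\begin{align}
|\ell(x)|&\leq F(x) &&\text{for } |x|<\tfrac23, \label{center}\\
|\ell(x)|&\leq \frac{25\,d_S(x)}{16\,n^2} &&\text{for } x\in I_n,\ n\neq0.
\label{tail}
\end{align}
\end{proposition}

\begin{proof}
For $n\neq0$, let $t_n$ be the point of $S$ in $I_n$ if there is one, and let
$t_n=n$ otherwise. Define
\[
\ell(x)=F(x)\prod_{n\neq0}\big(1-w_n(x)^2\big),
\qquad
w_n(x)=\frac{x\,(t_n-n)}{t_n\,(x-n)} .
\]
The double zeros of $F$ cancel the poles, and $w_n=O(n^{-2})$ on compact sets
as $|n|\to\infty$. Hence $\ell$ is continuous, and $\ell(0)=1$. By
continuity, it suffices to prove \eqref{center} and \eqref{tail} for
$x\notin\Z$.

Write $w_n(x)=v_n(t_n)/v_n(x)$, where $v_n(x)=2|n|(1-n/x)$. We claim that
\begin{align}
|1-w_n(x)^2|&\leq\min\big(1,\tfrac{25}4|x-t_n|\big)
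&&\text{for } x\notin I_n, \label{off}\\
|v_n(x)^2-v_n(t_n)^2|&\leq\min\big(1,\tfrac{25}4|x-t_n|\big)
&&\text{for } x\in I_n. \label{on}
\end{align}
By symmetry we may take $n\geq1$. The function $v_n$ is one-to-one on
$\R\setminus\{0\}$ and maps $I_n$ onto $[-1,\beta)$, where
$\beta=1-(n+1)^{-2}\geq\frac34$. Moreover,
\[
\frac{4n^2}{c_nt_n}\leq\frac{25}4,
\]
because $t_n\geq c_n\geq\frac45n$ for $n\geq2$, while $c_1=\frac23$ and
$t_1\geq1$.

If $x\notin I_n$, then $v_n(t_n)$ lies in $[-1,\beta)$ and $v_n(x)$ does not.
So $-\frac43\leq w_n(x)\leq1$, which gives $|1-w_n(x)^2|\leq1$. Since
$|x-n|\geq n-c_n=c_n/(2n)$, it also gives
\[
|1-w_n(x)^2|\leq2|1-w_n(x)|=\frac{2n\,|x-t_n|}{t_n|x-n|}
\leq\frac{4n^2}{c_nt_n}|x-t_n| .
\]
If $x\in I_n$, then $v_n(x)^2$ and $v_n(t_n)^2$ both lie in $[0,1]$, and
\[
|v_n(x)^2-v_n(t_n)^2|\leq2|v_n(x)-v_n(t_n)|=\frac{4n^2}{x\,t_n}|x-t_n|
\leq\frac{4n^2}{c_nt_n}|x-t_n| .
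\]
This proves the claim.

A point with $|x|<\frac23$ lies in no $I_n$, so \eqref{center} follows from
\eqref{off}. For $x\in I_n$, the identity $F(x)=F(x-n)\,v_n(x)^2/(4n^2)$
gives
\[
\ell(x)=\frac{F(x-n)}{4n^2}\,\big(v_n(x)^2-v_n(t_n)^2\big)
\prod_{k\neq0,n}\big(1-w_k(x)^2\big).
\]
The first factor is at most $1/(4n^2)$ and the others have modulus at most
$1$. This proves \eqref{tail} when $d_S(x)=\frac16$. When $d_S(x)<\frac16$,
the point of $S$ nearest to $x$ is not $0$, so it is some $t_k$. The factor
with index $k$ then has modulus at most $\frac{25}4d_S(x)$, and \eqref{tail}
follows again.

It remains to locate the spectrum. If $S$ is finite, then $w_n=0$ for all but
finitely many $n$. Thus $\ell$ is entire and equals $F$ times a rational
function bounded at infinity, and the Paley--Wiener theorem applies. In
general, $\ell_S$ is the pointwise limit of $\ell_{S\cap[-R,R]}$ as
$R\to\infty$. By \eqref{center} and \eqref{tail}, these functions are
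dominated by a fixed multiple of $(1+x^2)^{-1}$, so their Fourier transforms
converge to that of $\ell_S$.
\end{proof}

Given a separated set $S$, we center this construction at each of its points
and square it:
\[
p_s(x)=\ell_{S-s}(x-s)^2,\qquad s\in S .
\]
Each $p_s$ is non-negative and continuous, is $O(x^{-4})$ at infinity, has
spectrum in $[-2,2]$, and satisfies $p_s(s)=1$. The second proposition is the
inequality announced in the introduction.

\begin{proposition}\label{prop:sum}
For every separated set $S$ and every $x\in\R$,
\[
\sum_{s\in S}\Big(1+\frac{(x-s)^2}{40}\Big)\,p_s(x)\leq1 .
\]
\end{proposition}

\begin{proof}
Let $d=d_S(x)$, and note that $d_{S-s}(x-s)=d$ for every $s\in S$. Each $I_n$
contains at most one of the numbers $x-s$. By \eqref{tail}, the terms with
$|x-s|\geq\frac23$ therefore add up to at most
\[
\sum_{n\neq0}\Big(1+\frac{(8n/5)^2}{40}\Big)\Big(\frac{25\,d}{16\,n^2}\Big)^2
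=\Big(\frac{625}{256}\cdot\frac{\pi^4}{45}
+\frac5{32}\cdot\frac{\pi^2}3\Big)d^2
\leq(5.3+0.6)\,d^2 .
\]

We show that the remaining terms add up to at most $1-5.9\,d^2$. There are at
most two of them. For $|t|<\frac23$, Euler's product gives
$F(t)\leq e^{-\pi^2t^2/3}$, and hence
\[
\Big(1+\frac{t^2}{40}\Big)F(t)^2\leq e^{-6.5\,t^2}.
\]
By \eqref{center}, each remaining term is thus at most $e^{-6.5(x-s)^2}$. If
there is at most one, we use $|x-s|\geq d$ and $d\leq\frac16$ to bound it by
\[
e^{-6.5\,d^2}\leq1-6.5\,d^2+\tfrac12(6.5\,d^2)^2\leq1-5.9\,d^2 .
\]
If there are two, the distances $|x-s|$ are less than $\frac23$ and have sum
at least $1$. So one is at least $\frac12$ and the other is at least
$\frac13$, and the two terms add up to at most
\[
e^{-6.5/4}+e^{-6.5/9}<\tfrac14+\tfrac12<1-5.9\,d^2 . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{sec:main}

Dilate $\T$ by the factor $L=M/2$, so that $\mu$, $\mu_0$ and
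$\nu=\mu-\mu_0$ become measures on $\R/L\Z$. Let $S\subseteq\R$ be the
$L$-periodic lift of the support of $\mu_0$. It is separated, since
$\mu_0\in M(\T;\Lambda_M)$ and $L\geq1$. Put $Q=1-\sum_{s\in S}p_s$.
Proposition \ref{prop:sum} gives
\begin{equation}\label{moment}
0\leq Q\leq1
\quad\text{and}\quad
\sum_{s\in S}(x-s)^2p_s(x)\leq40\,Q(x).
\end{equation}
Since $p_s(s)=1$, it follows that $Q$ and all $p_{s'}$ with $s'\neq s$ vanish
at $s$.

For $L$-periodic functions $a,b\colon S\to\C$, consider
\begin{equation}\label{f}
f(x)=\sum_{s\in S}\big(a(s)+b(s)(x-s)\big)\,p_s(x),
\end{equation}
which equals $a$ on $S$. By construction $p_{s+L}(x+L)=p_s(x)$, so $f$ is the
$L$-periodization of the sum $h$ of the finitely many terms with $0\leq s<L$.
The function $h$ is continuous, is $O(|x|^{-3})$, and has spectrum in
$[-2,2]$. Hence $f$ is continuous, and its Fourier coefficients
$L^{-1}\widehat h(m/L)$ vanish for $|m|>2L=M$. By Parseval's identity, the
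Cauchy--Schwarz inequality and \eqref{approx},
\begin{equation}\label{test}
\Big|\int f\,d\nu\Big|\leq2\epsilon\,\|f\|_{L^\infty}.
\end{equation}
We use this twice.

First, take $a(s)=|\mu_0(\{s\})|/\mu_0(\{s\})$ and $b=0$ in \eqref{f}. Then
$|f|\leq1-Q$, so \eqref{test} and \eqref{approx} give
\[
\|\mu_0\|=\int f\,d\mu_0
\leq\int(1-Q)\,d|\mu|+2\epsilon
\leq\|\mu_0\|+4\epsilon-\int Q\,d|\mu| .
\]
That is,
\begin{equation}\label{mass}
\int Q\,d|\mu|\leq4\epsilon .
\end{equation}

Second, fix $x_0\in\T$ and let $g(x)=K(x_0-x/L)$, so that the value of
$K*(\mu-\mu_0)$ at $x_0$ is $\int g\,d\nu$. Set
\[
B=\|g\|_{L^\infty}+20\|g''\|_{L^\infty}
=\|K\|_{L^\infty}+80M^{-2}\|K''\|_{L^\infty},
\]
and take $a(s)=g(s)$ and $b(s)=g'(s)$ in \eqref{f}. By Taylor's theorem and
\eqref{moment},
\[
\big|f(x)-(1-Q(x))\,g(x)\big|
\leq\frac12\|g''\|_{L^\infty}\sum_{s\in S}(x-s)^2p_s(x)
\leq20\|g''\|_{L^\infty}\,Q(x).
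\]
Therefore $|f|\leq B$ and $|g-f|\leq BQ$. Since $g-f$ vanishes on the support
of $\mu_0$, inequalities \eqref{test} and \eqref{mass} yield
\[
\Big|\int g\,d\nu\Big|
\leq\Big|\int f\,d\nu\Big|+\int|g-f|\,d|\mu|
\leq2\epsilon B+4\epsilon B=6\epsilon B .
\]
As $x_0$ was arbitrary, the theorem is proved. \qed

\end{document}
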